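# Specialization of neurons in weight-tied autoencoders with saturating activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Nguyen's mean field analysis of weight-tied autoencoders, each neuron is a random mixture of all the principal subspaces that the network retains. For the ReLU this remains true forever. For saturating activations such as tanh it is known over bounded training times. We ask whether such neurons are still mixtures when training ends.

They are not. Take Gaussian data in high dimension $d$ with any well-conditioned covariance, positive weight decay, and $N\gg d^{3/2}$ neurons. We prove that at every second-order critical point of bounded loss, almost every neuron is an approximate eigenvector of the covariance. If the limiting spectrum has no gap, all these points are asymptotically global minimizers. We then find explicitly the learned shrinkage and the number and size of the neurons assigned to each eigenvalue. A gap can create spurious local minima. The main tool is an argument that rotates one neuron at a time and shows that second-order criticality forces the network to inherit the approximate symmetries of the data.

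## 1 Introduction

An autoencoder can identify the principal subspaces of its data without any single neuron doing so. A tied linear autoencoder, for instance, depends on its weight matrix $W$ only through $W^\top W$. Its neurons can be mixed by any orthogonal matrix, with or without weight decay.

Nguyen [Ngu21] found a similar picture in the nonlinear model
$$
\hat x(x;\Theta)=\frac1N\sum_{i=1}^N\sqrt d\,\theta_i\,\sigma\big(\sqrt d\,\theta_i\cdot x\big),\qquad
L(\Theta)=\frac12\mathbb E|\hat x-x|^2+\frac\lambda N\sum_{i=1}^N|\theta_i|^2,\tag{1}
$$
where $x\sim\mathsf N(0,S/d)$. For the ReLU, the neurons follow a Gaussian law at all times in the mean field limit, so each is spread over every retained eigenspace of $S$. For bounded $\sigma$ and a covariance with two eigenvalues, that paper derives ODEs for the two radii of a neuron. In high dimension it approximates their law by a single point, which again describes mixed neurons.

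Does this picture survive to the end of training? We show that it does not for tanh and similar activations. Saturation and weight decay together make a mixed neuron unstable, and training can only come to rest after the neurons have divided the spectrum among themselves. We also determine this division. The results concern the finite network (1) and assume no symmetry of the weights.

Two questions are left open. We do not bound the time that specialization takes, and we do not know whether $N\gg d$ suffices.

### 1.1 Relation with the literature

**Principal components in autoencoders.** Linear autoencoders recover the principal subspace [BH89], and uniform weight decay leaves an orthogonal symmetry [KBGS19]. Individual components have been obtained with non-uniform penalties [BLSG20] or modified updates [RG22]. The idea that a sigmoid can break the symmetry of a tied network goes back at least to Xu [Xu93].

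The closest rigorous work known to us is [SKHM23], which treats widths proportional to $d$. For odd homogeneous activations and general covariance, it proves a water-filling lower bound and constructs weights that approach it, with a block structure matching that of the covariance. Its convergence theorems require isotropic data and $N\le d$; for general covariance the evidence on training is numerical. In the wide model (1), we characterize all second-order critical points of bounded loss for general covariance. More recent analyses treat tied linear networks [GGY26], one neuron on non-Gaussian data [CM+26], and mean field approximation with a bottleneck [DBEM26].

**Wide two-layer networks.** Our single-neuron potential is the usual first variation of the mean field risk [MMN18], and its Hessian is the splitting matrix of [LWW19]. Convexity shows that *global* minimizers of that risk can be symmetrized [MMN18]. Here symmetry has to be derived from local conditions at finite width.

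### 1.2 Organization

Section 2 describes the results informally. Section 3 proves specialization. Section 4 determines what the network learns.

### 1.3 Notations

We write $\mathbb E_i=\frac1N\sum_{i\le N}$ and $\mathbb E_{i\in\mathcal I}=\frac1N\sum_{i\in\mathcal I}$. Throughout, $g\sim\mathsf N(0,1)$ and $z\sim\mathsf N(0,I_d)$. The Euclidean norm is $|\cdot|$. For functions of $z$, the $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For an odd function $F$, we let $F^{\rm nl}$ be $F$ minus its $L^2$ projection on linear functions.

Constants $C$, including those hidden in $\lesssim$, depend only on $\sigma,\lambda,s_\pm,L_0$ introduced below. Exponents in expressions $R^C$ are absolute. We set
$$
\gamma(q)=\mathbb E\,\sigma'(\sqrt q g),\qquad h(q)=q\gamma(q)=\mathbb E\big[\sqrt q g\,\sigma(\sqrt q g)\big].
$$
The spectral location and the mixing of a neuron are
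$$
\hat s(\theta)=\frac{\theta\cdot S\theta}{|\theta|^2},\qquad \operatorname{mix}(\theta)=\min_{s}|S\theta-s\theta|=|S\theta-\hat s(\theta)\theta|,
$$
with $\hat s(0)=s_+$. Thus $\operatorname{mix}(\theta)=0$ exactly when $\theta$ lies in an eigenspace of $S$.

## 2 Main contributions: An overview

### 2.1 Specialization

**Result 1 (Informal).** *Let $\sigma=\tanh$, $\lambda>0$, $d\gg1$ and $N\gg d^{3/2}$. At every second-order critical point of bounded loss, $\mathbb E_i\operatorname{mix}(\theta_i)\approx0$.*

**Neurons become band-pass filters.** With two eigenvalues, almost every neuron chooses one of the two eigenspaces. With a continuous spectrum, it chooses a narrow band. It may still be spread over many eigenvectors within that band.

**The order of limits matters.** In the two-eigenvalue setting of [Ngu21, Sections 4.2 and 4.6], the limiting drift preserves both eigenspaces and has a dimension-free Lipschitz constant. Each radius therefore shrinks by at most a constant factor in bounded time, and the average mixing stays bounded away from zero, uniformly in $d$. Specialization is a later phase of training.

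**The mechanism.** Suppose the residual $x-\hat x$ is a diagonal linear map with entries $\beta_k$. A neuron with $y_k=s_k\theta_k^2$ then feels the potential
$$
\sum_k y_k\Big(\frac{\lambda}{s_k}-\beta_k\,\gamma\Big(\sum_l y_l\Big)\Big).
$$
At fixed $\sum_l y_l$ this is linear in $y$, so moving weight between two eigenvalues has zero curvature. At a mixed critical point, the cross derivative between this move and a change of norm is a nonzero multiple of $\lambda\gamma'$. The point is therefore a saddle. For the ReLU, $\gamma\equiv\frac12$ and the effect is absent.

### 2.2 What is learned

**Result 2 (Informal).** *If the spectrum fills an interval and $\lambda$ is below its upper edge, all the points in Result 1 are nearly global minimizers. They multiply the component of $x$ at eigenvalue $s$ by*
$$
\Big(1-\lambda\min_{q>0}\frac{\omega+q/s}{h(q)}\Big)_+,
$$
*where $\omega>0$ solves one scalar equation. With only two eigenvalues and small $\lambda$, there are spurious local minima however wide the network is.*

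**Neurons have a price.** The ReLU shrinkage is $(1-2\lambda/s)_+$ [Ngu21], which treats each eigenvalue separately. A saturating neuron has diminishing returns, so the eigenvalues compete for neurons, and $\lambda\omega$ is the price of one. Neurons can slide along a connected spectrum until this price is uniform. A gap can trap them on one side.

### 2.3 Technical challenge

The heuristic above assumes a linear residual. In [Ngu21], the corresponding structure is inherited from the initialization, but at an arbitrary critical point it has to be proved. We sum the second-order conditions over all rotations of a single neuron inside narrow spectral windows, and then over neurons. Up to small errors, the sum is minus a Dirichlet form of the network function. The spectral gap of the rotation group then forces approximate equivariance.

## 3 Specialization at second-order critical points

### 3.1 Theorem statement

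We make the following assumptions.

**[A.1]** The eigenvalues $s_1,\dots,s_d$ of $S$ lie in $[s_-,s_+]\subset(0,\infty)$, and $\lambda>0$.

**[A.2]** The activation $\sigma$ is odd, nondecreasing and smooth. The function $\sigma$, each of its derivatives, and $u\sigma'(u)$ are bounded. Moreover $h''<0$ on $[0,\infty)$.

Appendix A verifies [A.2] for tanh, erf and arctan, and shows that it implies
$$
\gamma(q)\asymp(1+q)^{-1/2},\qquad \gamma/2\le h'\le\gamma,\qquad -\gamma'(q)\gtrsim(1+q)^{-2}.\tag{2}
$$
For $\zeta\in[0,1]$, call $\Theta$ **$\zeta$-stable** if, for every $i$,
$$
|N\nabla_{\theta_i}L|\le\zeta,\qquad N\nabla^2_{\theta_i}L\succeq-\zeta I.
$$
Only the diagonal blocks of the Hessian are involved. Every local minimum is $0$-stable.

**Theorem 3.** *Assume [A.1] and [A.2]. There is an absolute constant $c>0$ such that every $\zeta$-stable $\Theta$ with $L(\Theta)\le L_0$ satisfies*
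$$
\frac1N\sum_{i=1}^N\operatorname{mix}(\theta_i)\le C\varepsilon^c,\qquad \varepsilon=\zeta+\frac{d^{3/2}}N+\frac1d .
$$

**Corollary 4.** *Let $N\ge d$, and run the gradient flow $\dot\Theta=-N\nabla L$ from independent $\theta_i\sim\mathsf N(0,r_0^2I/d)$, where $r_0>0$. If $\sigma=\operatorname{erf}$, then with probability at least $1-e^{-N/2}$ the flow converges to a $0$-stable point with $L\le L_0$, where $L_0$ does not depend on $N$ or $d$. For any $\sigma$ satisfying [A.2], with the same probability, the limit has these properties if it exists.*

Convergence of the noiseless flow is thus a hypothesis for tanh. Because of the tolerance $\zeta$, our theorems also apply to the approximate second-order points sought by perturbed gradient methods [JGN+17].

### 3.2 Proof of Theorem 3

The three lemmas used below are proved in Section 3.3.

#### Step 0: Preliminaries

Take $S$ diagonal and put
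$$
T=S^{-1},\quad \phi_i=S^{1/2}\theta_i,\quad q_i=|\phi_i|^2,\quad f_\phi(z)=\phi\,\sigma(\phi\cdot z),\quad w=d\,\mathbb E_if_{\phi_i}.
$$
With $x=S^{1/2}z/\sqrt d$ we have $\hat x=T^{1/2}w/\sqrt d$, and
$$
L=\frac{\operatorname{tr}S}{2d}+\mathbb E_i\big[\lambda\,\phi_i\cdot T\phi_i-h(q_i)\big]+\frac1{2d}\langle w,Tw\rangle.\tag{3}
$$
By Stein's lemma, the linear part of $w$ is $Az$, where $A=d\,\mathbb E_i\gamma(q_i)\phi_i\phi_i^\top\succeq0$. The bound $L\le L_0$ gives
$$
\mathbb E_iq_i\lesssim1,\qquad \|A\|_F^2\le\|w\|^2\lesssim d.\tag{4}
$$
In particular, the theorem is trivial unless $\varepsilon$ is small. Holding $w$ fixed, define the single-neuron potential
$$
\psi(\phi)=\lambda\,\phi\cdot T\phi-h(|\phi|^2)+\langle Tw,f_\phi\rangle .
$$

**Lemma 5.** *For every $i$, $|\nabla\psi(\phi_i)|\lesssim\varepsilon$ and $\nabla^2\psi(\phi_i)\succeq-C\varepsilon I$.*

#### Step 1: Equivariance

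Choose disjoint sets of coordinates, called windows. Each must have at least $m\ge3$ elements, and on each the $s_k$ must vary by at most $\delta\le1$. Let $P_0$ project on the $d_0$ coordinates that belong to no window, and put
$$
\eta=\varepsilon+\delta+d/m^2+d_0/d .
$$
The windows will be chosen so that $\eta\le1$.

Let $\mathbb G$ be the product of the special orthogonal groups of the windows, and let $\mathbb E_O$ denote the Haar average over $\mathbb G$. This group acts unitarily by $(U_OF)(z)=OF(O^\top z)$, and $U_Of_\phi=f_{O\phi}$. The orthogonal projection $\Pi=\mathbb E_OU_O$ commutes with $F\mapsto F^{\rm nl}$.

**Lemma 6.** $\|w-\Pi w\|^2\lesssim d\eta$.

#### Step 2: Reduction to a linear residual

The matrix $\bar A=\mathbb E_OOAO^\top\succeq0$ is block diagonal, is scalar on each window, and satisfies $\|\bar A\|_F\le\|A\|_F$. Set
$$
r=w-\bar Az=(w-\Pi w)+\Pi w^{\rm nl},\qquad B=I-\tfrac12(T\bar A+\bar AT).
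$$
Then $\psi=\psi_0+\psi_1$, where
$$
\psi_0(\phi)=\lambda\,\phi\cdot T\phi-\gamma(|\phi|^2)\,\phi\cdot B\phi,\qquad \psi_1(\phi)=\langle r,Tf_\phi\rangle .
$$
The matrix $Q=T(I-P_0)$ commutes with both $T$ and $B$. For $R\ge1$, let
$$
\mathcal I=\{i:\ |\phi_i|\le R,\ |P_0\phi_i|^2\le\eta^{1/4}\},\qquad b_i=\phi_i\cdot B\phi_i .
$$
We have $\gamma(q_i)\gtrsim1/R$ whenever $|\phi_i|\le R$. By (4), $\mathbb E_i\gamma(q_i)|P_0\phi_i|^2=\operatorname{tr}(P_0A)/d\lesssim\sqrt\eta$. Also $|b_i|\le q_i+\frac12\phi_i\cdot(T\bar AT+\bar A)\phi_i$. Markov's inequality and (4) therefore give
$$
\mathbb E_{i\notin\mathcal I}|\phi_i|\lesssim R^{-1}+R^2\eta^{1/4},\qquad \mathbb E_{i\in\mathcal I}|b_i|\lesssim R.\tag{5}
$$

**Lemma 7.** *Fix $a\in\{0,1,2\}$. For $i\in\mathcal I$, let $H_i:\mathbb R^3\to\mathbb R$ be odd and smooth, with derivatives of order at most three bounded by $C(1+|u|)^2$. Put*
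$$
F_i(z)=TQ^a\phi_i\;H_i\big(\phi_i\cdot z,\ Q\phi_i\cdot z,\ Q^2\phi_i\cdot z\big).
$$
*Then $\mathbb E_{i\in\mathcal I}|\langle r,F_i\rangle|\lesssim R^C\eta^{1/4}$.*

#### Step 3: Two deformations of a neuron

Fix $i\in\mathcal I$ with $\phi_i\ne0$, and drop the index. Let $t=\phi\cdot Q\phi/q$. For $\kappa\in[0,1]$, consider the curve
$$
\phi(\tau)=(I+\tau Y)^{1/2}\phi,\qquad Y=Q-(t+\kappa)I .
$$
Writing $V=\phi\cdot T(Q-t)\phi$ and $J=\phi\cdot B(Q-t)\phi$, we have exactly
$$
\psi_0(\phi(\tau))=\lambda(1-\tau\kappa)\,\phi\cdot T\phi+\lambda\tau V-\gamma(q-\tau\kappa q)\,\big(b+\tau(J-\kappa b)\big).\tag{6}
$$

The vectors $\phi'(0)=Y\phi/2$ and $\phi''(0)=-Y^2\phi/4$ are combinations of $\phi,Q\phi,Q^2\phi$ with bounded coefficients. So the first two derivatives of $Tf_{\phi(\tau)}$ at $0$ are sums of boundedly many functions of the form in Lemma 7. That lemma bounds the corresponding derivatives of $\psi_1$, and Lemma 5 constrains those of $\psi$.

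Take the first derivative of (6) with $\kappa=0$, and the second with $\kappa=\eta^{1/8}$. Since $h''=2\gamma'+q\gamma''$, we obtain
$$
\lambda V-\gamma(q)J\le e,\qquad 2\kappa q\gamma'(q)J-\kappa^2qh''(q)\,b\ge-e,
$$
with errors $e=e_i\ge0$ satisfying $\mathbb E_{i\in\mathcal I}e_i\lesssim R^C\eta^{1/4}$.

By (2), $\gamma'(q)\le-R^{-4}/C$. The second inequality thus bounds $qJ$ from above, and the first then gives
$$
qV\lesssim R^C\big(\kappa|b|+e/\kappa\big).\tag{7}
$$

#### Step 4: Finishing the proof

Since $\phi\cdot(Q-t)\phi=0$, we have $V=|(Q-t)\phi|^2-t\,\phi\cdot TP_0\phi$. Also $|(Q-t)\phi|^2\lesssim q$. Averaging (7) and using (5),
$$
\mathbb E_{i\in\mathcal I}|(Q-t_i)\phi_i|^4\lesssim R^C\eta^{1/8}.
$$
On $\mathcal I$ we have $|(T-Q)\phi_i|\lesssim\eta^{1/8}$. Moreover $\operatorname{mix}(\theta_i)\lesssim\min_t|(T-t)\phi_i|$, because the minimizing $t$ lies in $[1/s_+,1/s_-]$ and $S^{1/2}(T-t)\phi_i=(I-tS)\theta_i$. With (5), this gives
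$$
\mathbb E_i\operatorname{mix}(\theta_i)\lesssim R^C\eta^{1/32}+R^{-1}.
$$
Cut $[s_-,s_+]$ into intervals of length $\delta=d^{-1/8}$, and keep as windows those containing at least $m=d^{3/4}$ eigenvalues. Then $d_0\lesssim d^{7/8}$ and $\eta\lesssim\varepsilon^{1/8}$. Taking $R$ to be a small negative power of $\eta$ completes the proof. ∎

### 3.3 Proofs of auxiliary lemmas

**Proof of Lemma 5.** By (3), $N\nabla_{\phi_i}L=\nabla\psi(\phi_i)$, which gives the first claim. Let $\tilde\sigma(u)=\sigma(u)+u\sigma'(u)$, a bounded function. Then
$$
\phi_i\cdot\nabla\psi(\phi_i)=2\lambda\,\phi_i\cdot T\phi_i-2q_ih'(q_i)+\langle Tw,\phi_i\tilde\sigma(\phi_i\cdot z)\rangle .
$$
By (2) and (4), this implies $|\phi_i|\lesssim1+\|w\|\lesssim\sqrt d$. Next, for a unit vector $v$,
$$
N\nabla^2_{\phi_i}L[v,v]=\nabla^2\psi(\phi_i)[v,v]+\frac dN\Big\|T^{1/2}\big(v\,\sigma(\phi_i\cdot z)+\phi_i\,\sigma'(\phi_i\cdot z)\,v\cdot z\big)\Big\|^2 .
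$$
Since $\sigma'$ is bounded and integrable, $\mathbb E[(1+g^2)\sigma'(\sqrt qg)^2]\lesssim(1+q)^{-1/2}$. The last term is therefore at most $C(d/N)(1+|\phi_i|)\lesssim\varepsilon$. ∎

**Proof of Lemma 6.** Let $X$ range over the matrices $(e_ke_l^\top-e_le_k^\top)/\sqrt{n-1}$, where $k<l$ lie in a common window and $n$ is its size. Then $\sum_XX^2=-(I-P_0)$, and $|[X,T]v|\lesssim\delta|Xv|$ for every $v$. The operator $D_X=\frac{d}{d\tau}U_{e^{\tau X}}\big|_{\tau=0}$ is skew-adjoint, and $D_X(Tw)=TD_Xw+[X,T]w$.

By Lemma 5,
$$
\sum_X\frac{d^2}{d\tau^2}\psi(e^{\tau X}\phi_i)\Big|_{0}=\sum_X\nabla^2\psi(\phi_i)[X\phi_i,X\phi_i]-\nabla\psi(\phi_i)\cdot(I-P_0)\phi_i\ge-C\varepsilon(1+q_i).
$$
On the left, the term $h(|\phi|^2)$ contributes nothing. The term $\phi\cdot T\phi$ contributes $O(\delta q_i)$, since $T$ is within $O(\delta)$ of a scalar on each window. Averaging over $i$, we get
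$$
-Cd(\varepsilon+\delta)\le\sum_X\langle Tw,D_X^2w\rangle=-\sum_X\langle TD_Xw,D_Xw\rangle-\sum_X\langle[X,T]w,D_Xw\rangle .
$$
Since $\sum_X\|[X,T]w\|^2\lesssim\delta^2d$, Cauchy–Schwarz yields $\sum_X\|D_Xw\|^2\lesssim d(\varepsilon+\delta)$.

The Laplacian on $SO(n)$ built from the generators $e_ke_l^\top-e_le_k^\top$ has spectral gap $n-1$, attained by the defining representation. With our normalization, $\mathbb G$ therefore has Poincaré constant one. Applying this to $O\mapsto U_Ow$ gives $\|w-\Pi w\|^2\le\sum_X\|D_Xw\|^2$. ∎

**Proof of Lemma 7.** After absorbing signs into the $H_i$, it suffices to bound $\langle r,F\rangle$ for $F=\mathbb E_{i\in\mathcal I}F_i$. We have
$$
\langle r,F\rangle\le\|w-\Pi w\|\,\|F\|+\|w\|\,\|\Pi F^{\rm nl}\|.\tag{8}
$$
Let $\rho_{ij}(O)$ be the sum of $|M\phi_i\cdot OM'\phi_j|$ over $M,M'\in\{Q^k,TQ^k:0\le k\le2\}$.

Let $\Phi(t)$ be the expected product of the scalar factors of $F_i(z)$ and $(U_OF_j)(z')$, where $z,z'$ are jointly Gaussian standard vectors with cross-covariance $tI$. The function $\Phi$ is odd, and $\Phi'(0)$ is the inner product of the linear parts of these factors. Gaussian integration by parts gives $|\Phi^{(k)}|\lesssim R^4\rho_{ij}(O)^k$ for $1\le k\le3$. Taylor's theorem then yields
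$$
|\langle F_i,F_j\rangle|\lesssim R^4\rho_{ij}(I)^2,\qquad |\langle F_i^{\rm nl},U_OF_j^{\rm nl}\rangle|\lesssim R^4\rho_{ij}(O)^4 .
$$
For any matrix $M$ of bounded operator norm, (4) gives
$$
\mathbb E_{i,j\in\mathcal I}(\phi_i\cdot M\phi_j)^2\lesssim R^2d^{-2}\operatorname{tr}(AMAM^\top)\lesssim R^2/d.\tag{9}
$$
Hence $\|F\|^2\lesssim R^C/d$.

A coordinate of a uniform unit vector in $\mathbb R^n$ has fourth moment at most $3/n^2$. Summing over windows, by Minkowski and Cauchy–Schwarz,
$$
\mathbb E_O(v\cdot Ov')^4\lesssim(v\cdot P_0v')^4+|v|^4|v'|^4/m^2.\tag{10}
$$
For $i,j\in\mathcal I$ we have $|M\phi_i\cdot P_0M'\phi_j|\lesssim\eta^{1/4}$. So (9) and (10) imply
$$
\|\Pi F^{\rm nl}\|^2=\mathbb E_O\langle F^{\rm nl},U_OF^{\rm nl}\rangle\lesssim R^C\big(\eta^{1/2}/d+m^{-2}\big).
$$
Insert these bounds, Lemma 6 and (4) into (8). ∎

**Proof of Corollary 4.** With probability at least $1-e^{-N/2}$, an $N\times d$ standard Gaussian matrix has norm at most $3\sqrt N$. On this event, $M=d\,\mathbb E_i\phi_i\phi_i^\top$ has bounded operator norm at initialization. By (H) in Appendix A, $\|w\|^2\lesssim\|M\|_F^2$, so the initial loss is bounded. The loss is coercive and decreases along the flow, so the trajectory is bounded.

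For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set [LPP+19]. Applied to the time-one map of the flow, this shows that any limit almost surely satisfies $\nabla^2L\succeq0$.

For erf, the loss is real analytic, because for centered jointly Gaussian $u,u'$,
$$
\mathbb E[\operatorname{erf}u\operatorname{erf}u']=\frac2\pi\arcsin\frac{2\,\mathbb Euu'}{\sqrt{(1+2\mathbb Eu^2)(1+2\mathbb Eu'^2)}} .
$$
Bounded gradient trajectories of analytic functions converge [Łoj84]. ∎

## 4 Application to the learned representation

We now let $d\to\infty$, with $\sigma$ and $\lambda$ fixed, in the following setting.

**[S]** The empirical spectral law of $S$ converges to a law $\mu$, and all eigenvalues lie in $\operatorname{supp}\mu$. The endpoints of this support are $s_\pm$, and $\lambda<\sigma'(0)s_+$.

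The function $\Lambda(q)=h(q)/h'(q)-q$ increases strictly from $0$ to $\infty$ (Appendix A). For $\omega>0$, define
$$
q_\omega(s)=\Lambda^{-1}(\omega s),\qquad \beta_\omega(s)=\frac{\lambda}{s\,h'(q_\omega(s))}=\lambda\min_{q>0}\frac{\omega+q/s}{h(q)},\tag{11}
$$
$$
a_\omega=(1-\beta_\omega)_+,\qquad n_\omega(s)=\frac{s\,a_\omega(s)}{h(q_\omega(s))}.
$$
Differentiation shows that the minimum in (11) is attained only at $q_\omega(s)$. For erf, $\Lambda(q)=q^2/(1+q)$, so all these functions are algebraic.

The integral $\int n_\omega\,d\mu$ is continuous in $\omega$ and decreases from $\infty$ to $0$, strictly while it is positive. We fix $\omega$ and $L_*$ by
$$
\int n_\omega\,d\mu=1,\qquad L_*=\frac12\int s\,(1-a_\omega^2)\,d\mu-\lambda\omega .\tag{12}
$$

### 4.1 Main results

**Theorem 8.** *Assume [A.1], [A.2] and [S]. Consider any sequence of $\zeta$-stable points with $L\le L_0$, $\zeta\to0$ and $N/d^{3/2}\to\infty$.*

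**[B.1]** *The neurons do not vanish: $\lim_{u\downarrow0}\limsup_d\mathbb E_i\mathbf 1\{|\theta_i|\le u\}=0$. If $\lambda$ is below a positive threshold depending only on $\sigma$ and $s_\pm$, then every open interval meeting $\operatorname{supp}\mu$ contains $\hat s(\theta_i)$ for a fraction of neurons that is asymptotically bounded away from zero.*

**[B.2]** *If $\operatorname{supp}\mu=[s_-,s_+]$, the empirical law of $(\hat s(\theta_i),\,\theta_i\cdot S\theta_i)$ converges to the law of $(s,q_\omega(s))$ with $s\sim n_\omega\mu$. Moreover,*
$$
\mathbb E|\hat x-a_\omega(S)x|^2\to0,\qquad L(\Theta)\to L_*,\qquad \min L\to L_* .
$$

Claim [B.1] shows that the conclusion of Theorem 3 concerns the directions of the neurons and is not due to small norms. For erf, Claim [B.2] and Corollary 4 show that gradient flow reaches the global minimum value up to $o(1)$. The assumption of connected support cannot be dropped.

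**Theorem 9.** *Assume [A.2]. Let $S$ have two eigenvalues $0<s_-<s_+$, with multiplicities $\mu_-d$ and $\mu_+d$ for fixed $\mu_\pm>0$. For every sufficiently small $\lambda>0$ there is $\Delta>0$ with the following property. If $N/d^2\to\infty$, then for large $d$ the loss has a local minimum of value at least $\min L+\Delta$.*

### 4.2 Proof of Theorem 8

#### Step 0: Preliminaries

Take a maximal $\delta/2$-separated subset of $\operatorname{supp}\mu$, and group the eigenvalues by their nearest point in it. For fixed $\delta$, each resulting window has size proportional to $d$. Letting $\delta\to0$ slowly, we get $P_0=0$ and $\eta\to0$.

We can then write $\bar A=\operatorname{diag}(s_ka_k)$ and $B=\operatorname{diag}(1-a_k)$, with $a_k\ge0$. By (H) and (10),
$$
\|\Pi f_\phi^{\rm nl}\|^2=\mathbb E_O\langle f_\phi^{\rm nl},f_{O\phi}^{\rm nl}\rangle\lesssim|\phi|^2/m^2.\tag{13}
$$
Thus $\|\Pi w^{\rm nl}\|\lesssim d/m$, and Lemma 6 gives $\|A-\bar A\|_F^2\le\|r\|^2=o(d)$.

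Write $\hat s_i=\hat s(\theta_i)$. By (4), we may pass to a subsequence along which the empirical laws of $(\hat s_i,q_i)_{i\le N}$ and $(s_k,a_k)_{k\le d}$ converge, to $\nu$ and $\xi$ respectively. It suffices to analyze every such limit.

For Lipschitz $\varphi$, the quantity $\gamma(q_i)\,\phi_i\cdot\varphi(S)\phi_i$ differs from $h(q_i)\varphi(\hat s_i)$ by $O(\operatorname{mix}(\theta_i))$. Theorem 3 therefore lets us compute the limit of $\operatorname{tr}(\varphi(S)A)/d$ in two ways:
$$
\int\varphi(s)\,s\,a\,d\xi=\int\varphi(s)\,h(q)\,d\nu .\tag{14}
$$
The required uniform integrability follows from (4).

#### Step 1: The radial condition

We have $\phi_i\cdot\nabla\psi_0(\phi_i)=2\lambda q_i/\hat s_i-2h'(q_i)b_i$ and $\phi_i\cdot\nabla\psi_1(\phi_i)=\langle Tr,\phi_i\tilde\sigma(\phi_i\cdot z)\rangle$. Also $\|\tilde\sigma(\phi_i\cdot z)\|\lesssim\min(1,|\phi_i|)\lesssim\gamma(q_i)|\phi_i|$. For any choice of signs, (H) gives
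$$
\big\|\mathbb E_i\big[\pm\phi_i\tilde\sigma(\phi_i\cdot z)\big]\big\|^2\lesssim\|A\|_F^2/d^2\lesssim1/d .
$$
With Lemma 5 and $\|r\|^2=o(d)$, this yields
$$
\mathbb E_i\big|\lambda q_i/\hat s_i-h'(q_i)b_i\big|\to0.\tag{15}
$$
Since $b_i\le q_i$, we have $h'(q_i)b_i\le C\sqrt{q_i}$. So (15) shows that the empirical laws of the $q_i$ are uniformly integrable.

Now $\mathbb E_i\gamma(q_i)b_i=\operatorname{tr}(AB)/d=\operatorname{tr}(\bar AB)/d+o(1)$. As $\gamma/h'\le2$, (15) implies
$$
\frac1d\sum_ks_ka_k(1-a_k)\longrightarrow\int\frac{\lambda h(q)}{s\,h'(q)}\,d\nu.\tag{16}
$$

#### Step 2: The transverse condition

We claim that for all $(s,q)\in\operatorname{supp}\nu$ and $(s',a')\in\operatorname{supp}\xi$,
$$
1-a'\le\ell_{s,q}(s'):=\frac{\lambda}{\gamma(q)}\Big(\frac1{s'}-\frac{q\gamma'(q)}{s\,h'(q)}\Big).\tag{17}
$$
Let $K$ be the set of $k$ with $(s_k,a_k)$ in a small neighborhood of $(s',a')$. Its size is proportional to $d$. Let $P_K$ and $\Delta_K$ be the projection and the Laplacian in these coordinates, and fix $R>1+\sqrt q$. We have
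$$
\Delta_Kf_\phi=2P_Kz\,\sigma'(\phi\cdot z)+\phi\,\sigma''(\phi\cdot z)\,|P_Kz|^2 .
$$
For $|\phi|\le R$, the function $\Delta_Kf_\phi/|K|$ is therefore within $O(R|K|^{-1/2})$ of $\phi\,\sigma''(\phi\cdot z)$ in $L^2$. By Lemma 7 and $\|r\|^2=o(d)$, we get $\mathbb E_{i\in\mathcal I}|\Delta_K\psi_1(\phi_i)|/|K|\to0$.

Direct differentiation gives
$$
\frac{\Delta_K\psi_0(\phi_i)}{2|K|}=\frac1{|K|}\sum_{k\in K}\Big(\frac\lambda{s_k}-\gamma(q_i)(1-a_k)\Big)-\gamma'(q_i)b_i+O\Big(\frac{R^2(1+a'+|b_i|)}{|K|}\Big).
$$
A positive fraction of the neurons have $(\hat s_i,q_i)$ near $(s,q)$. Choose one for which these errors and the error in (15) are $o(1)$. Lemma 5 gives $\Delta_K\psi(\phi_i)/|K|\ge-o(1)$. Shrinking both neighborhoods proves (17).

#### Step 3: The residual is an envelope

Define
$$
\beta(s')=\inf_{(s,q)\in\operatorname{supp}\nu}\ell_{s,q}(s'),\qquad s'>0.
$$
As a function of $1/s'$, this is concave and strictly increasing, hence locally Lipschitz. It satisfies $\beta(s')\ge\lambda/(s'\gamma(0))$. Note also that $\ell_{s,q}(s)=\lambda/(sh'(q))$.

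Using in turn (17), Fatou's lemma for the $a_k^2$ in (16), the definition of $\beta$, and (14),
$$
\int sa\,\beta(s)\,d\xi\ \ge\int sa(1-a)\,d\xi\ \ge\int h(q)\,\ell_{s,q}(s)\,d\nu\ \ge\int h(q)\beta(s)\,d\nu=\int sa\,\beta(s)\,d\xi .
$$
All three inequalities are therefore equalities. Together with (17), the first gives $a=(1-\beta(s))_+$, $\xi$-almost everywhere. The second gives uniform integrability of the $a_k^2$. Since $\|r\|^2=o(d)$, it follows that
$$
\mathbb E\big|\hat x-(1-\beta)_+(S)\,x\big|^2\to0 .\tag{18}
$$
The third gives, by continuity,
$$
\beta(s)=\frac{\lambda}{s\,h'(q)}\qquad\text{on }\operatorname{supp}\nu\cap\{q>0\}.\tag{19}
$$

#### Step 4: Claim [B.1]

Suppose $\operatorname{supp}\nu$ contains a point with $q=0$. Then $\beta(s)=\lambda/(sh'(0))$ for all $s$. Since $h'$ is strictly decreasing, (19) forces $q=0$ on the whole support. By (14), $a=0$ almost everywhere, so $\beta(s_+)\ge1$. This contradicts [S]. Hence no subsequential limit charges $\{q=0\}$, which is the first assertion.

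Next, (14) and $a\le1$ give $\int h\,d\nu\le s_+$. Some point of $\operatorname{supp}\nu$ therefore has $q\le h^{-1}(s_+)$. It follows that $\beta\le C_0\lambda$ on $[s_-,s_+]$, where $C_0$ depends only on $\sigma$ and $s_\pm$. For $\lambda<1/C_0$ we have $a>0$ everywhere, and (14) gives the second assertion.

#### Step 5: Claim [B.2]

Let $E$ be the closure of $\{s\in[s_-,s_+]:\beta(s)<1\}$, an interval containing $s_+$. By (19), $\operatorname{supp}\nu$ is the compact graph of a function $q(s)$. By (14) and $\operatorname{supp}\mu=[s_-,s_+]$, its domain is exactly $E$.

Put $t=1/s$. For $s\in E$, the function $\ell_{s,q(s)}$ is affine in $t$ and touches $\beta$ from above at $s$. Hence $d\beta/dt=\lambda/\gamma(q(s))$ almost everywhere on $E$. Consider there the Lipschitz function
$$
\Omega(t)=\max_{q\ge0}\{\beta(1/t)h(q)-\lambda tq\}.
$$
By (19), the maximizer is $q(s)$ and $\Omega=\lambda\Lambda(q(s))/s$. Almost everywhere,
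$$
\Omega'(t)=h(q(s))\,\frac{d\beta}{dt}-\lambda q(s)=0 .
$$
So $\Omega$ is a constant $\lambda\omega'>0$. It follows that $q=q_{\omega'}$ and $\beta=\beta_{\omega'}$ on $E$. Both $\beta$ and $\beta_{\omega'}$ decrease in $s$, so $(1-\beta)_+=a_{\omega'}$ on all of $[s_-,s_+]$.

By (14), the first marginal of $\nu$ is $n_{\omega'}\mu$. It has mass one, so $\omega'=\omega$. This identifies $\nu$ and, through (18), the limit of $\hat x$.

On $\operatorname{supp}\nu$ we have $\lambda q/s=(1-a_\omega(s))h(q)-\lambda\omega$. Uniform integrability of the $q_i$ and (14) give
$$
L(\Theta)\to\int s\Big[\tfrac12(1-a_\omega)^2+a_\omega(1-a_\omega)\Big]d\mu-\lambda\omega=L_* .
$$

Finally, take an arbitrary network and let $D=I-a_\omega(S)$. Completing the square,
$$
\tfrac12\mathbb E|x-\hat x|^2\ge\mathbb E[Dx\cdot(x-\hat x)]-\tfrac12\mathbb E|Dx|^2=\frac1{2d}\sum_ks_k\big(1-a_\omega(s_k)^2\big)-\mathbb E_i\gamma(q_i)\,\phi_i\cdot D\phi_i .
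$$
By (11), $D_{kk}h(q)\le\lambda(\omega+q/s_k)$ for all $q\ge0$. Averaging over $k$ with weights $\phi_{ik}^2/q_i$ gives $\gamma(q_i)\,\phi_i\cdot D\phi_i\le\lambda\omega+\lambda|\theta_i|^2$. Hence $\min L\ge L_*-o(1)$. ∎

### 4.3 Proof of Theorem 9

We fix a slightly wrong allocation of neurons to the two eigenspaces and show that it is locally stable. The two eigenspaces serve as windows, so $T$ commutes with $\Pi$.

#### Step 1: Setup

By (12), $h(q_\omega(s_-))\le s_+$. Thus $\omega$ stays bounded as $\lambda\downarrow0$, and $a_\omega(s_\pm)>0$ for small $\lambda$. For $j\in\{+,-\}$, let $p_j^*=\mu_jn_\omega(s_j)$. For a probability vector $p$ near $p^*$, define $\bar q_j$ and $\bar a_j$ by
$$
\bar a_j=\frac{p_jh(\bar q_j)}{\mu_js_j}=1-\frac{\lambda}{s_jh'(\bar q_j)} .\tag{20}
$$
By monotonicity, the solution is unique and continuous in $p$. We have $\bar a_j=a_\omega(s_j)$ if and only if $p_j=p_j^*$.

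Let $y_\pm$ be the squared norms of the components of $\phi$ in the two eigenspaces. Confine $p_jN+O(1)$ neurons to the set
$$
\mathcal C_j=\{\phi:\ |y_j-\bar q_j|\le\kappa,\ y_{-j}\le\kappa\}.
$$
For any such configuration, $\bar A$ equals $s_ja_j$ on eigenspace $j$, with $a_j=\bar a_j+O(\kappa)+o(1)$, and
$$
\psi_0=\sum_jy_j\big(\lambda/s_j-(1-a_j)\,\gamma(y_++y_-)\big).
$$
At $p=p^*$, $a=\bar a$, $y_j=\bar q_j$ and $y_{-j}=0$, we compute
$$
\frac{\partial\psi_0}{\partial y_{-j}}=\gamma(\bar q_j)\Big(\lambda\,\frac{\omega+\bar q_j/s_{-j}}{h(\bar q_j)}-\beta_\omega(s_{-j})\Big).
$$
This is positive by (11), because $q_\omega(s_+)\ne q_\omega(s_-)$. Fix $p$ close to $p^*$ and $\kappa$ small, so that this derivative and $1-a_j$ stay bounded away from zero throughout the constraints.

#### Step 2: The constrained minimizer is interior

Let $\Theta$ minimize $L$ under the constraints. By (3), replacing $\phi_i$ with a point $\phi$ of the same set $\mathcal C_j$ changes $NL$ by $\psi(\phi)-\psi(\phi_i)+O(d/N)$. Taking $\phi=O\phi_i$ and averaging over $O$ and $i$ gives $\langle Tw,w-\Pi w\rangle\lesssim d^2/N$. Hence $\|w-\Pi w\|\to0$.

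By (13), $\langle\Pi w^{\rm nl},Tf_\phi\rangle=\langle\Pi w^{\rm nl},T\Pi f_\phi^{\rm nl}\rangle=O(1/d)$. Thus $\psi_1\to0$ uniformly on $\mathcal C_\pm$, and every neuron minimizes $\psi_0$ over its set up to a uniform $o(1)$.

Pass to a subsequence along which $a_j\to a_j'$. By Step 1 and strict concavity of $h$, the limit of $\psi_0$ has a unique minimizer on $\mathcal C_j$ in the variables $y$, of the form $y_{-j}=0$, $y_j=q_j'$. The $y$-coordinates of all neurons in $\mathcal C_j$ converge to it uniformly, so $a_j'=p_jh(q_j')/(\mu_js_j)$.

By (20), the derivative $\lambda/s_j-(1-a_j')h'(q_j')$ has the sign of $q_j'-\bar q_j$. Minimality forces $q_j'=\bar q_j$. No constraint is active for large $d$, so $\Theta$ is a local minimum of $L$.

#### Step 3: Its loss

By (11) and (20),
$$
L(\Theta)\to\sum_j\Big[\tfrac12\mu_js_j(1-\bar a_j)^2+\frac{\lambda p_j\bar q_j}{s_j}\Big]\ \ge\ L_*+\frac12\sum_j\mu_js_j\big(\bar a_j-a_\omega(s_j)\big)^2 ,
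$$
with equality when $p=p^*$. The choice $p=p^*$ shows that $\min L\le L_*+o(1)$. Any nearby $p\ne p^*$ gives the required local minimum. ∎

## Appendix A. Technical facts

**Hermite inequality (H).** Let $F$ and $F'$ be odd square-integrable functions of two centered jointly Gaussian scalars with correlation $\rho$. Expanding in Hermite polynomials gives
$$
|\langle F,F'\rangle|\le|\rho|\,\|F\|\|F'\|,\qquad |\langle F^{\rm nl},F'^{\,\rm nl}\rangle|\le|\rho|^3\|F\|\|F'\|.
$$

**Consequences of [A.2].** The derivatives $\gamma^{(k)}(q)=2^{-k}\mathbb E\,\sigma^{(2k+1)}(\sqrt qg)$ are bounded. The function $h(q)/\sqrt q=\mathbb E[|g|\sigma(\sqrt q|g|)]$ is positive, nondecreasing and bounded. Moreover,
$$
2h'(q)=\gamma(q)+\mathbb E[g^2\sigma'(\sqrt qg)],\qquad q^2\gamma'(q)=qh'(q)-h(q)=\int_0^qu\,h''(u)\,du .
$$
These facts give (2). Also $\Lambda'=-hh''/h'^2>0$ for $q>0$. Finally, $\Lambda=(h-qh')/h'\to\infty$, because the numerator increases and $h'\to0$.

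**Examples.** We have
$$
u\tanh u=\sum_{k\ge1}\frac{2u^2}{u^2+\pi^2(k-\frac12)^2},\qquad u\arctan u=\int_0^1\frac{u^2}{1+t^2u^2}\,dt .
$$
Both have negative second derivative in $u^2$, so $h''<0$. For erf, $h(q)=2q/\sqrt{\pi(1+2q)}$, and again $h''<0$. The remaining conditions are immediate.
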